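# Sharp Uniform Convergence Rates for Kernel Density Estimation over All Bandwidth Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel density estimator (KDE) with a data-dependent bandwidth matrix calls for error bounds that are valid for all bandwidth matrices at once. We (1) prove such a finite-sample bound for every bounded density on $\mathbb R^d$, without requiring the kernel to be symmetric, monotone or exponentially decaying. We (2) show that its leading term, including the constant, is attained for every bounded density. It follows that (3) in the Gaussian regime, uniformity over bandwidth matrices costs exactly a factor $\sqrt d$ relative to scalar bandwidths. Finally, we (4) identify the asymptotically best constant in the uniform bound of Jiang (2017).

## 1. Introduction

The bandwidth of a multivariate KDE is a positive definite matrix $\mathbf H$. It sets the volume, shape and orientation of the smoothing window. When these are chosen from the data, or vary with the query point, a bound for one fixed $\mathbf H$ is not enough.

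Write $v=(\det \mathbf H)^{1/2}$, so that $v=h^d$ for $\mathbf H=h^2\mathbf I$. Theorem 1 of Jiang (2017) bounds the stochastic error of the KDE by $C_{\rm J}\sqrt{\log n/(nv)}$. The bound holds with probability $1-1/n$, simultaneously for all $x$ and all $\mathbf H$ with $v>\log n/n$. The kernel $K$ is radial, non-increasing and exponentially decaying, and $C_{\rm J}\ge 64d^2K(0)$. The proof uses the VC dimension of ellipsoids, which is $d(d+3)/2$ (Akama & Irie, 2011), and so pays an entropy of order $d^2\log n$.

We determine the true price of this uniformity. The entropy is $d\log(1/v)$ to first order, and it is smaller for windows that are not too eccentric. One consequence is the following. For every bounded density $f$, if $v\to0$ and $nv/\log n\to\infty$, then in probability

$$\sqrt{\frac{nv}{2\log(1/v)}}\ \sup_{\det\mathbf H=v^2}\ \sup_{x\in\mathbb R^d}\big|\widehat f_{\mathbf H}(x)-\mathbb E\widehat f_{\mathbf H}(x)\big|\ \longrightarrow\ \sqrt{d\,\|f\|_\infty}\;\|K\|_2 .$$

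For scalar bandwidths the classical limit is $\sqrt{\|f\|_\infty}\,\|K\|_2$.

We first count the ellipsoids to which a bounded density can give appreciable mass (Section 4). This leads to the finite-sample bound (Theorem 1). We then prove a matching lower bound (Theorem 2) and derive the exact constants (Section 7).

## 2. Contributions and Related Works

**Finite-sample bounds.** Kim et al. (2019) extend the scalar-bandwidth case of Jiang's bound to VC-type kernels and to distributions without a density, with unspecified leading constants. Portier (2026) gives univariate bounds that are uniform in the bandwidth, adapt to the local density, and have explicit constants. These works rely on VC-type complexity, which ignores how the distribution spreads its mass.

Theorem 1 says that, up to a lower-order term, the *pointwise* Chernoff bound holds for all $x$ and $\mathbf H$ at once, provided the failure probability $\delta$ is replaced by roughly $\delta/\kappa(\mathbf H)$. Here $\kappa(\mathbf H)$ is an explicit function of the eigenvalues of $\mathbf H$. The bound also adapts to the local variance. One constant is left uncomputed, and it multiplies only an iterated logarithm. Unlike Kim et al. and Portier, we need a bounded density.

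**Exact constants.** For scalar bandwidths, the limit $\sqrt{\|f\|_\infty}\|K\|_2$ is due to Giné & Guillou (2002), following Stute (1984). Einmahl & Mason (2005) obtain the order of the error uniformly in a scalar bandwidth. Varron (2008) and Varron & Van Keilegom (2011) obtain exact constants uniformly over a range of scalar bandwidths. Deheuvels & Mason (1992) treat the univariate Poisson regime $nh\asymp\log n$. These results are asymptotic and almost sure, and the exact limits for KDEs assume a continuous density.

To our knowledge, no exact constant was known for unrestricted bandwidth matrices. Theorem 2 gives it, and also gives the constant for each prescribed spectrum. It covers the Gaussian and Poisson regimes and confidence levels such as $1-1/n$, with no continuity assumption on $f$. Our limits are in probability.

**Counting windows.** The idea that a scan statistic is governed by the number of essentially different windows appears in Arias-Castro et al. (2005), who treat planar line segments among other shapes. Walther (2010) uses size-dependent thresholds for axis-parallel rectangles. Rotated anisotropic bumps with small overlaps are used in minimax lower bounds, for example by Serdyukova (2026).

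Our main new ingredient is a count of ellipsoids that holds for every bounded density, with no tail condition (Lemma 5). It rests on a rearrangement inequality for random determinants (Christ, 1984; Paouris & Pivovarov, 2017). Dann et al. (2016) prove related affine-invariant inequalities for integrals over flats. Our other tools are standard: chaining with brackets (Ossiander, 1987), exponential tilting, and the second moment method.

## 3. Background and Setup

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and Lebesgue density $f$ on $\mathbb R^d$. We write

$$P\psi=\int\psi\,dP,\qquad Z(\psi)=\sum_{i=1}^n\big(\psi(X_i)-P\psi\big).$$

The open ball of radius $r$ about the origin is $B_r$, and $\omega_d=|B_1|$. Unless stated otherwise, $C,c>0$ depend only on $d$ and $K$ and may change from line to line.

**Assumption 1.** $M:=\|f\|_\infty<\infty$.

**Assumption 2** (Integrable majorant). $K:\mathbb R^d\to\mathbb R$ is Borel and $\int K=1$. The function $k(r):=\sup_{|u|\ge r}|K(u)|$ satisfies $b:=k(0)<\infty$ and $\int k(|u|)\,du<\infty$.

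**Assumption 3** (Mean oscillation). Let $K^+_\varepsilon(u)$ and $K^-_\varepsilon(u)$ be the supremum and infimum of $K$ over $\{u':|u'-u|<\varepsilon(1+|u|)\}$. There are $V>0$ and $0<\gamma\le1$ such that

$$\int (K^+_\varepsilon-K^-_\varepsilon)\,du\le V\varepsilon^\gamma\qquad(0<\varepsilon\le 1/2).$$

The functions $K_\varepsilon^\pm$ are semicontinuous, hence Borel. Assumptions 1–3 are in force throughout. By the next lemma they cover all of Jiang's kernels, and his decay assumption can be dropped.

**Lemma 1.** *Every bounded, radial, non-increasing probability density $K$ satisfies Assumptions 2 and 3, with $\gamma=1$.*

*Proof.* Assumption 2 is immediate. For $0<t<b$, the set $\{K>t\}$ is a ball of some radius $r_t$, and $\int_0^b\omega_dr_t^d\,dt=1$. If $K^-_\varepsilon(u)<t<K^+_\varepsilon(u)$, then

$$\frac{r_t-\varepsilon}{1+\varepsilon}\le|u|\le\frac{r_t+\varepsilon}{1-\varepsilon}.$$

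This region has volume at most $C\varepsilon(1+r_t)^d$. Integrate over $t$. □

**Remark 1.** The assumptions also hold for compactly supported Hölder kernels, for uniform kernels on convex bodies, and for normalized linear combinations of admissible kernels. In particular, $K$ may be a higher-order kernel that takes negative values.

**Definition 1** (KDE). For a symmetric positive definite $\mathbf H$, let $a_1\ge\dots\ge a_d$ be the eigenvalues of $\mathbf H^{1/2}$ and let $v=a_1\cdots a_d$. Set

$$\widehat f_{\mathbf H}(x)=\frac1{nv}\sum_{i=1}^nK\big(\mathbf H^{-1/2}(x-X_i)\big),\qquad f_{\mathbf H}=\mathbb E\widehat f_{\mathbf H},$$

$$\sigma^2_{\mathbf H}(x)=\int K(u)^2f(x-\mathbf H^{1/2}u)\,du\le M\|K\|_2^2 .$$

**Definition 2** (Effective number of windows).

$$\chi(\mathbf H)=\prod_{i<j}\frac{a_i}{a_j},\qquad \kappa(\mathbf H)=\max\left\{1,\ \min\left\{\frac{\chi(\mathbf H)}{Mv},\ \frac1{(Mv)^d}\right\}\right\}.$$

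**Remark 2.** The factor $1/(Mv)$ counts positions and $\chi$ counts orientations. Since $\chi v^{d-1}=\prod_{i<j}a_i^2\le a_1^{d(d-1)}$, we have $\kappa=\chi/(Mv)$ whenever $Ma_1^d\le1$.

**Definition 3** (Chernoff radius). Let $\phi(t)=e^t-1-t$ and $\Lambda(\theta)=\int\phi(\theta K(u))\,du$. For $s>0$, set

$$\Psi(s)=\max_{\pm}\ \inf_{\theta>0}\frac{s+\Lambda(\pm\theta)}{\theta}.$$

We will use the two elementary facts behind Bernstein's inequality:

$$0\le\phi(t)\le\frac{t^2}{2(1-|t|/3)}\quad(|t|<3),\qquad \inf_{0<\theta<3/\beta}\Big\{\frac s\theta+\frac{\theta w}{2(1-\beta\theta/3)}\Big\}=\sqrt{2ws}+\frac{\beta s}3. \tag{1}$$

**Lemma 2.**

*(a) $\Psi$ is non-decreasing, and $\Psi(ts)\le t\Psi(s)$ for $t\ge1$. If $K\ge0$, then $\Psi(s)/\sqrt s$ is non-decreasing.*

*(b) There is $\Theta\ge3/b$, depending only on $K$, such that for every $s>0$ and each sign, some $0<\theta\le\Theta\log(2+s)$ satisfies $(s+\Lambda(\pm\theta))/\theta\le\Psi(s)$.*

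*(c) Fix $s>0$. After replacing $K$ by $-K$ if necessary, which leaves $\Psi$ unchanged, there is $0<\theta\le C\sqrt s$ with $\theta\Lambda'(\theta)-\Lambda(\theta)=s$ and $\Lambda'(\theta)=\Psi(s)$.*

*(d) $c\sqrt s\le\Psi(s)\le\|K\|_2\sqrt{2s}+bs/3$, and $\Psi(s)\sim\|K\|_2\sqrt{2s}$ as $s\to0$.*

*Proof.* If $K\ge0$ a.e., then $\Lambda(-\theta)\le\Lambda(\theta)$ for $\theta>0$. In that case the plus sign attains the maximum, and a $\theta$ that serves the plus sign in (b) also serves the minus sign. So we need only consider signs for which $\pm K>0$ on a set of positive measure. We write the argument for the plus sign.

We have $I(\theta):=\theta\Lambda'(\theta)-\Lambda(\theta)=\int q(\theta K)$, where $q(t)=te^t-e^t+1$. Here $q\ge0$ everywhere and $q\ge\phi$ on $[0,\infty)$, so $I(\theta)\ge c\,\phi(c\theta)$. Hence $I(\theta)=s$ has a solution with $0<\theta\le C\min\{\sqrt s,\log(2+s)\}$. By convexity, $s+\Lambda(\theta')\ge\theta'\Lambda'(\theta)$ for all $\theta'>0$, with equality at $\theta'=\theta$. This proves (b) and (c).

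In (d), the lower bound follows from $\Psi(s)\ge s/\theta$ and the upper bound from (1). The limit follows from $I(\theta)\sim\theta^2\|K\|_2^2/2$ and $\Lambda'(\theta)\sim\theta\|K\|_2^2$ as $\theta\to0$.

The first two claims of (a) are clear from the definition. For $K\ge0$,

$$\Psi(s)/\sqrt s=\inf_{y>0}\big(1+\Lambda(y\sqrt s)/s\big)/y,$$

and $\Lambda(y\sqrt s)/s$ is non-decreasing in $s$. □

**Lemma 3** (Chernoff bound). *If $|\psi|\le\beta$, then $\mathbb Ee^{\theta Z(\psi)}\le\exp(nP\phi(\theta\psi))$. For $t>0$, with probability at least $1-e^{-t}$,*

$$Z(\psi)\le\inf_{\theta>0}\frac{t+nP\phi(\theta\psi)}\theta\le\sqrt{2t\,nP\psi^2}+\frac{\beta t}3 .$$

*Proof.* The first claim follows from $1+y\le e^y$. Apply Markov's inequality along a sequence of $\theta$ for which the quotient decreases to its infimum, and then use (1). □

## 4. Ellipsoid Counting Bounds

An ellipsoid that carries appreciable mass contains many well-spread simplices, and each such simplex determines the ellipsoid up to bounded distortion. We can therefore count ellipsoids by counting small simplices.

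We use the following rearrangement inequality. Let $W_1,\dots,W_d$ be independent random vectors in $\mathbb R^d$ with densities. Then $\mathbb P(|\det(W_1,\dots,W_d)|\le t)$ does not decrease when each density is replaced by its symmetric decreasing rearrangement. This is Corollary 3.9 of Paouris & Pivovarov (2017, arXiv version), applied to the Steiner convex function $|\det|$. It derives from Christ (1984).

**Lemma 4** (Small simplices). *If $Y_0,\dots,Y_d$ are i.i.d. with law $P$, then*

$$\mathbb P\big(|\det(Y_1-Y_0,\dots,Y_d-Y_0)|\le t\big)\le CMt .$$

*Proof.* The case $d=1$ is clear, so let $d\ge2$. Condition on $Y_0$ and rearrange. It then suffices to treat independent vectors $R_iU_i$, where $U_i$ is uniform on the sphere and independent of $R_i$, and $\mathbb P(R_i\le r)\le M\omega_dr^d$. The last bound gives $\mathbb ER_i^{-1}\le CM^{1/d}$.

Let $\Gamma$ be a standard Gaussian matrix. Then $|\det\Gamma|$ is distributed as a product of independent chi variables with $1,\dots,d$ degrees of freedom. The first has a bounded density and the others have integrable reciprocals, so $\mathbb P(|\det\Gamma|\le t)\le Ct$. The column lengths of $\Gamma$ are independent of the column directions, and they are all at most 1 with positive probability. Hence $\mathbb P(|\det(U_1,\dots,U_d)|\le t)\le Ct$. Conditioning on the $R_i$ now gives the bound $Ct\prod_i\mathbb ER_i^{-1}\le CMt$. □

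Let $G$ be the group of invertible affine maps $g(u)=x+Au$. The measure

$$\mu(dg)=|\det A|^{-d-1}\,dx\,dA$$

is left invariant. Define $v(g)$, $\chi(g)$ and $\kappa(g)$ as in Definitions 1 and 2, with $a_i$ the singular values of $A$.

**Lemma 5** (Ellipsoid count). *Let $w>0$, $0<\eta\le1$ and $R\ge1$. Set*

$$S=\{g:\ w\le v(g)\le2w,\ \ P(gB_1)\ge\eta Mv(g)\}.$$

*Then*

$$\mu(S)\le \frac{C\eta^{-C}}{(Mw)^{d}},\qquad \mu\big(S\cap\{\chi\le R\}\big)\le\frac{C\,R\,(\log eR)^{d-1}}{\eta\,Mw}.$$

*Proof.* Fix $g\in S$ and put $t=2^{-d-1}\eta$. The points of $B_1$ within distance $t$ of a proper affine subspace have volume at most $2^dt$. Their image under $g$ therefore has $P$-mass at most $\eta Mv(g)/2$.

Draw $Y_0,\dots,Y_d$ from $P$ one at a time. With probability at least $(\eta Mw/2)^{d+1}$, all the points $g^{-1}Y_i$ lie in $B_1$, and each one after the first is farther than $t$ from the affine hull of its predecessors.

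Let $T_Y$ be the affine map sending $0,e_1,\dots,e_d$ to $Y_0,\dots,Y_d$. On the event just described, $0<v(T_Y)\le2^{d+1}w$ and $g^{-1}T_Y\in\mathcal W$, where

$$\mathcal W=\{u\mapsto z+Wu:\ |z|\le1,\ \|W\|\le2\sqrt d,\ |\det W|\ge t^d\}.$$

Thus $g\in T_Y\mathcal W^{-1}$. Integrating over $g\in S$, and using Fubini's theorem, left invariance and Lemma 4, we obtain

$$\mu(S)\,(\eta Mw/2)^{d+1}\le CMw\cdot\mu(\mathcal W^{-1}).$$

The maps in $\mathcal W^{-1}$ have all coefficients bounded by $C\eta^{-d}$, and absolute determinant at least $c$. So $\mu(\mathcal W^{-1})\le C\eta^{-C}$, and the first bound follows.

For the second bound, fix $A$. Since $\int P(x+AB_1)\,dx=\omega_d|\det A|$, the set of admissible $x$ has volume at most $\omega_d/(\eta M)$. Under $dA$, the ordered singular values have density

$$C\prod_{i<j}(a_i^2-a_j^2)\le C\chi v^{d-1}$$

(see Edelman & Rao, 2005, for this Jacobian). Therefore

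$$\mu\big(S\cap\{\chi\le R\}\big)\le\frac{C}{\eta M}\int_{w\le v\le 2w,\ \chi\le R}\frac\chi v\,\prod_i\frac{da_i}{a_i}.$$

Change variables to $\log v$ and the $d-1$ numbers $\log(a_i/a_{i+1})$. The first ranges over an interval of length $\log2$, and the others lie in $[0,\log R]$. This gives the second bound. □

Since $K$ may have unbounded support, we measure the mass near a window at all larger scales as well.

**Definition 4.** For $g\in G$ and $0<\varepsilon\le1/2$, set

$$\rho(g)=\sup_{r\ge1}\frac{P(gB_r)}{Mv(g)r^d}\in(0,\omega_d],\qquad \mathcal U_\varepsilon=\{u\mapsto z+Wu:\ |z|<\varepsilon,\ \|W-\mathbf I\|<\varepsilon\}.$$

**Lemma 6** (Nets). *Let $T\ge1$ and $0<\varepsilon,\eta\le1/2$. Every set $S\subset\{\kappa\le T,\ \rho>\eta\}$ has a subset $S'$ of cardinality at most*

$$C\,T\left(\frac{\log eT}{\varepsilon\eta}\right)^{C}$$

*such that each $g\in S$ satisfies $g^{-1}g'\in\mathcal U_\varepsilon$ for some $g'\in S'$.*

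*Proof.* We first show that

$$\mu\{\kappa\le T,\ \rho>\eta\}\le CT\big(\eta^{-1}\log eT\big)^C. \tag{2}$$

Let $g$ belong to this set. Then $Mv(g)\ge1/T$. There are integer powers of two, $w$ and $r\ge1$, such that

$$w\le v(g)<2w,\qquad P(gB_r)>2^{-d}\eta Mv(g)r^d .$$

Since $1/(2T)\le Mw\le Mwr^d\le2^d/\eta$, at most $C\log^2(eT/\eta)$ pairs $(w,r)$ occur.

Fix such a pair. The map $(x,A)\mapsto(x,rA)$ multiplies $\mu$ by $r^{-d}$ and preserves $\chi$. It sends the corresponding maps $g$ into the set of Lemma 5 with parameters $wr^d$ and $2^{-d}\eta$. There are two cases.

- If $(2Mw)^{-d}\le T$, the first bound of Lemma 5 shows that these $g$ have measure at most $C\eta^{-C}r^d(Mwr^d)^{-d}\le C\eta^{-C}T$.
- If $(2Mw)^{-d}>T$, then $\kappa(g)\le T$ forces $\chi(g)\le R:=2TMw$, and $1\le R\le T$. The second bound gives measure at most $C\eta^{-1}T(\log eT)^{d-1}$.

Summing over the pairs proves (2).

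Next let $q\in\mathcal U_{1/2}$. Its singular values lie in $[1/2,3/2]$. For $r\ge1$ we also have $qB_r\subset B_{2r}$ and $B_r\subset qB_{3r}$. So passing from $g$ to $gq$ changes each of $v,\chi,\kappa,\rho$ by at most a constant factor.

Choose a maximal $S'\subset S$ such that the sets $g'\mathcal U_{\varepsilon/4}$, $g'\in S'$, are disjoint. These sets lie in $\{\kappa\le CT,\ \rho>\eta/C\}$, and each has measure at least $c\varepsilon^{d^2+d}$. So (2) bounds the cardinality of $S'$. By maximality, each $g\in S$ has some $g'\in S'$ with $g^{-1}g'\in\mathcal U_{\varepsilon/4}\,\mathcal U_{\varepsilon/4}^{-1}\subset\mathcal U_\varepsilon$. □

## 5. KDE Bound

**Theorem 1.** [Uniform bound over all bandwidth matrices] *There is $C_1=C_1(d,K)$ with the following property. Let $n\ge1$ and $0<\delta<1$, and for each $\mathbf H$ put*

$$\ell=2+\left\lfloor\log\frac{\kappa(\mathbf H)}\delta\right\rfloor,\qquad L=\ell+C_1\log\ell .$$

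*With probability at least $1-\delta$, both of the following hold for all $x\in\mathbb R^d$ and all $\mathbf H$ with $nMv\ge1$:*

$$|\widehat f_{\mathbf H}(x)-f_{\mathbf H}(x)|\le M\,\Psi\Big(\frac L{nMv}\Big)+\sqrt{\frac M{nv}}, \tag{3}$$

$$|\widehat f_{\mathbf H}(x)-f_{\mathbf H}(x)|\le\sqrt{\frac{2\sigma_{\mathbf H}^2(x)L}{nv}}+\frac{bL}{3nv}+\sqrt{\frac M{nv}} . \tag{4}$$

**Remark 3.** For small $v$, the leading part of $L$ is at most $d\log(1/v)+\log(1/\delta)$, whatever the shape of $\mathbf H$. If $a_1/a_d$ is bounded, it is $\log(1/v)+\log(1/\delta)$. So admitting eccentric windows does not worsen the first-order bound for round ones.

**Remark 4.** The proof uses only $f\le M$, so any known upper bound on $f$ may serve as $M$. Taking $M\ge2$ covers Jiang's whole range $v>\log n/n$ for every $n\ge2$.

For a function $F$ and $g\in G$, write $F_g=F\circ g^{-1}$ and $N(g)=nMv(g)$. If $g(u)=x-\mathbf H^{1/2}u$, then $Z(K_g)=nv\,(\widehat f_{\mathbf H}(x)-f_{\mathbf H}(x))$.

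We will need the envelope $F(u)=k\big((|u|-1)_+/2\big)$. It is radial, non-increasing, integrable and bounded by $b$. It satisfies $|K(qu)|\le F(u)$ for all $q\in\mathcal U_{1/2}$. If $r_t$ is the radius of the ball $\{F>t\}$, then

$$nP|K_g|\le nPF_g\le n\int_0^bP(gB_{1+r_t})\,dt\le C\rho(g)N(g). \tag{5}$$

*Proof of Theorem 1.* Define $\ell$ and $L$ for $g\in G$ through $\kappa(g)$, and let $\Theta$ be as in Lemma 2. We will show that, with probability at least $1-\delta/2$,

$$Z(K_g)\le\frac{L+nP\phi(\theta K_g)}\theta+\sqrt{N(g)}\quad\text{whenever } N(g)\ge1\text{ and } 0<\theta\le\Theta\log(2+L). \tag{6}$$

The argument does not use $\int K=1$, so it applies to $-K$ with the same constants.

The theorem follows from (6) for $\pm K$. For (3), use $nP\phi(\pm\theta K_g)\le N(g)\Lambda(\pm\theta)$ and Lemma 2(b) with $s=L/N(g)\le L$. For (4), optimize over $\theta<3/b$ by (1), noting that $nPK_g^2=nv\,\sigma^2_{\mathbf H}(x)$.

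*Step 1: Approximating functions.* Fix an integer $\ell\ge2$. Let $G_\ell$ be the set of $g$ with $N(g)\ge1$ that have this value of $\ell$, and suppose it is nonempty. On $G_\ell$ we have $1\le\kappa\le T:=\delta e^\ell$.

For $j\ge1$, apply Lemma 6 to $\{g\in G_\ell:\rho(g)>\ell^{-j}\}$ with $\varepsilon=\ell^{-j/\gamma}$. If $g'$ is the net point assigned to $g$, then

$$(K_\varepsilon^-)_{g'}\le K_g\le(K_\varepsilon^+)_{g'},\qquad v(g')\le2^dv(g).$$

Put $\psi_j^g=(K_\varepsilon^+)_{g'}$ for these $g$, and $\psi_j^g=0$ for the other $g\in G_\ell$. By Assumption 3 and (5),

$$|\psi_j^g|\le b,\qquad nP|\psi_j^g-K_g|\le CN(g)\ell^{-j},\qquad \psi_j^g\ge K_g\ \text{ if }\rho(g)>\ell^{-j}. \tag{7}$$

Let $\mathcal F_j=\{\psi_j^g:g\in G_\ell\}$.

To handle windows of very small mass, also apply Lemma 6 with $\varepsilon=1/2$ to

$$S_j=\{g\in G_\ell:\ \ell^{-j-1}<\rho(g)\le\ell^{-j},\ \ N(g)\le\ell^{j/2}\}.$$

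This gives $S_j'\subset S_j$ such that each $g\in S_j$ has $|K_g|\le F_{g'}$ for some $g'\in S'_j$.

Since $\log eT\le\ell+1$, there is $C_0=C_0(d,K)\ge1$ such that $\mathcal F_j$ and $S'_j$ each have at most $T\ell^{C_0j}$ elements.

Let $m$ be a large integer, to be chosen depending only on $d$ and $K$, and set $C_1=(C_0+1)m$. The constants $C$ below do not depend on $m$.

*Step 2: Three events.*

(A) For all $\psi\in\mathcal F_m$ and all $\theta>0$,

$$Z(\psi)\le\frac{L+nP\phi(\theta\psi)}{\theta}.$$

By Lemma 3, this fails with probability at most $T\ell^{C_0m}e^{-L}=\delta\ell^{-m}$.

(B) Put $t_j=2\ell+(2C_0+1)j\log\ell$. For all $j>m$, $\psi\in\mathcal F_j$ and $\psi'\in\mathcal F_{j-1}$,

$$Z(\psi-\psi')\le\sqrt{2t_j\,nP(\psi-\psi')^2}+\frac{2bt_j}3 .$$

For a given $j$, this fails with probability at most $T^2\ell^{2C_0j}e^{-t_j}\le\delta\ell^{-j}$.

(C) Put $\tau=L/(\Theta\log(2+L))$. For all $j\ge m$ and $g'\in S_j'$,

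$$\sum_iF_{g'}(X_i)\le\tau .$$

To bound the failure probability of (C), note that $nPF_{g'}\le C\ell^{-j/2}$ by (5). Take $y=j\log\ell/(2b)$. By convexity of the exponential,

$$\mathbb E\exp\Big(y\sum_iF_{g'}(X_i)\Big)\le\exp\big(e^{yb}\,nPF_{g'}/b\big)\le C .$$

So for a given $j$, (C) fails with probability at most $C\delta e^\ell\,\ell^{C_0j-j\tau/(2b)}$.

The function $t/\log(2+t)$ is increasing, and $L\ge\max\{\ell,m\}$. Hence

$$\tau\ge\frac{\ell}{2\Theta\log\ell}\qquad\text{and}\qquad\tau\ge \frac{m}{\Theta\log(2+m)}.$$

For large $m$, the first inequality gives $\ell^{-j\tau/(4b)}\le e^{-\ell}$, and the second gives $C\ell^{C_0j-j\tau/(4b)}\le\ell^{-j}$. The failure probability is thus at most $\delta\ell^{-j}$.

Summing over $j$ and $\ell$, the events (A), (B), (C) hold for all $\ell$, except with probability at most $2\delta\sum_{\ell\ge2}\sum_{j\ge m}\ell^{-j}\le\delta/2$. Assume from now on that they hold.

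*Step 3: Windows of very small mass.* Fix $g\in G_\ell$ and $\theta$ as in (6). Write $N=N(g)$ and $\psi_j=\psi_j^g$. Let $J$ be the least integer $J\ge m$ with $\ell^J\ge N^2$.

Suppose that $\rho(g)\le\ell^{-J}$. Then $g\in S_j$ for some $j\ge J$. By (C) and (5), for large $m$,

$$Z(K_g)\le\tau+C\ell^{-m/2}\le L/\theta+1 .$$

This implies (6).

*Step 4: The remaining windows.* Suppose now that $\rho(g)>\ell^{-J}$. By (7), for large $m$,

$$Z(K_g)\le Z(\psi_J)+CN\ell^{-J}\le Z(\psi_J)+\tfrac14 . \tag{8}$$

If $J>m$, then $\sqrt N>\ell^{(J-1)/4}$. We have $t_j\le Cj\ell$, and (7) gives $nP(\psi_j-\psi_{j-1})^2\le CN\ell^{1-j}$. By (B), for large $m$,

$$\begin{aligned}Z(\psi_J)-Z(\psi_m)&\le C\sqrt N\sum_{j>m}\sqrt j\,\ell^{1-j/2}+CJ^2\ell\\&\le C\sqrt N\Big(\sum_{j>m}\sqrt j\,2^{1-j/2}+J^22^{-(J-5)/4}\Big)\le\tfrac14\sqrt N .\end{aligned} \tag{9}$$

If $J=m$, the left side is zero.

It remains to bound $Z(\psi_m)$. Apply (A) with $\theta'=\min\{\theta,4L/\sqrt N\}$, for which $L/\theta'\le L/\theta+\sqrt N/4$. Since $|\phi'(t)|\le|t|e^{|t|}$, (7) gives

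$$\frac n{\theta'}\big|P\phi(\theta'\psi_m)-P\phi(\theta'K_g)\big|\le C\theta'e^{\theta'b}N\ell^{-m}\le C(2+L)^{1+\Theta b}\,\ell^{-m}\sqrt N .$$

We have $2+L\le(2+(C_0+1)m)\ell$. So the right side is at most $\sqrt N/4$ for large $m$, uniformly in $\ell\ge2$. Finally, $\phi(\theta t)/\theta$ is non-decreasing in $\theta>0$ by convexity. Therefore

$$Z(\psi_m)\le\frac{L+nP\phi(\theta K_g)}\theta+\tfrac12\sqrt N . \tag{10}$$

Adding (8), (9) and (10) proves (6). □

## 6. Matching Lower Bounds

We now show that the leading term of (3) cannot be reduced for any bounded density. In this section $f$ is fixed and limits are taken as $n\to\infty$. Constants may depend on $f$ and on the sequences involved. The suprema below are universally measurable, being suprema of jointly Borel functions.

**Theorem 2.** [Exact size of the maximal deviation] *Let $\mathcal H_n$ and $\kappa_n$ be given by one of the following.*

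*(i) $\mathcal H_n$ consists of all $\mathbf H$ with prescribed $a_1\ge\dots\ge a_d$, which depend on $n$ and satisfy $a_1\to0$. Here $\kappa_n=\chi/(Mv)$.*

*(ii) $\mathcal H_n$ consists of all $\mathbf H$ with a prescribed volume $v=v_n\to0$. Here $\kappa_n=(Mv)^{-d}$.*

*Put*

$$D_n=\sup_{\mathbf H\in\mathcal H_n}\sup_{x\in\mathbb R^d}|\widehat f_{\mathbf H}(x)-f_{\mathbf H}(x)|,\qquad r_n(\delta)=M\,\Psi\Big(\frac{\log(\kappa_n/\delta)}{nMv}\Big).$$

*Suppose that $0<\delta_n\le1/2$ and $\log(\kappa_n/\delta_n)=O(nv)$. Then for every $0<\varepsilon<1$ and all large $n$,*

$$\mathbb P\big(D_n>(1+\varepsilon)r_n(\delta_n)\big)\ \le\ \delta_n\ <\ \mathbb P\big(D_n>(1-\varepsilon)r_n(\delta_n)\big).$$

*Moreover, $D_n/r_n(1)\to1$ in probability.*

**Remark 5.** Take $a_i=n^{-\beta_i}$ with $0<\beta_1\le\dots\le\beta_d$ and $\sum_i\beta_i<1$. Case (i) gives, in probability,

$$\sqrt{\frac{nv}{2\log n}}\;D_n\to\|K\|_2\Big(M\sum_{i=1}^d(2i-d)\beta_i\Big)^{1/2}.$$

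The proof needs many windows that barely overlap and on which $f$ is close to $M$.

**Lemma 7** (Packing). *In case (i), there are finite sets $\mathcal P_n$ of maps $g(u)=x-\mathbf H^{1/2}u$, with $\mathbf H\in\mathcal H_n$, such that $\log|\mathcal P_n|\ge(1-o(1))\log\kappa_n$ and*

$$\max_{g\in\mathcal P_n}\int|K(u)|\big(M-f(gu)\big)\,du\to0,\qquad\max_{g\ne g'\in\mathcal P_n}\frac1v\int|K_gK_{g'}|\,dy\to0 .$$

*Proof.* Call the two quantities being maximized the *deficit* and the *overlap*. Fix $0<\eta<M$. We will find, for large $n$, at least $c_\eta\chi/v$ maps with deficits at most $8\eta\|K\|_1$ and overlaps at most $\eta$. Since $\kappa_n\to\infty$, the lemma then follows by letting $\eta\to0$ slowly.

Let $S=\{f>M-\eta\}$, so that $0<|S|<\infty$, and let $\mathbf a=\mathrm{diag}(a_1,\dots,a_d)$. Draw $x$ uniformly from $S$ and an independent Haar orthogonal matrix $O$. Set $g(u)=x-O\mathbf aO^\top u$. The expected deficit is at most

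$$\eta\|K\|_1+\frac1{|S|}\int|K(u)|\sup_{|z|\le a_1|u|}\|f(\cdot-z)-f\|_1\,du .$$

The integral tends to zero, by continuity of translation in $L^1$ and dominated convergence. So for large $n$, the deficit exceeds $8\eta\|K\|_1$ with probability at most $1/4$.

Let $g'$ be an independent copy of $g$, built from $x'$ and $O'$. The map $q=g^{-1}g'$ preserves volume. Choose $R$ with $b\int_{|u|\ge R}|K|\le\eta/4$. The overlap equals

$$\int|K(u)K(q^{-1}u)|\,du\le\eta/2+b^2|B_R\cap qB_R| .$$

If $s$ is the least singular value of $q$, then $qB_R$ lies in a slab of width $2Rs$, so $|B_R\cap qB_R|\le(2R)^ds$. An overlap above $\eta$ therefore forces $s\ge c_\eta$ and $B_R\cap qB_R\neq\emptyset$. Because $q$ preserves volume, its linear part and $q(0)$ are then bounded in terms of $\eta$. That is, for some $T=T_\eta$,

$$x'\in gB_T\qquad\text{and}\qquad\|\mathbf a^{-1}Q\mathbf a\|\le T,\quad\text{where }Q=O^\top O' .$$

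Given $x,O,O'$, the first event has probability at most $\omega_dT^dv/|S|$.

The second event implies $|Q_{jl}|\le Ta_j/a_l$ for all $j,l$. Realize the Haar matrix $Q$ through the QR decomposition $\Gamma=Q\,\Xi$ of a standard Gaussian matrix, in which $\Xi$ is upper triangular and independent of $Q$. With probability $c>0$, all entries of $\Xi$ are at most 1 in absolute value. When this occurs together with the second event,

$$|\Gamma_{ji}|\le\sum_{l\le i}|Q_{jl}|\le dT\,\frac{a_j}{a_i}\qquad(i<j).$$

The entries of $\Gamma$ are independent with bounded densities, so the second event has probability at most $C_\eta/\chi$. Hence the overlap exceeds $\eta$ with probability at most $p:=C_\eta v/\chi$, and $p\to0$.

Now draw $m=\lfloor1/(2p)\rfloor$ independent copies of $g$. Delete those with large deficit, and one member of each pair with large overlap. The expected number of deletions is at most $m/4+m^2p/2\le m/2$. So some outcome leaves at least $m/2$ maps. □

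*Proof of Theorem 2.* Write $N=nMv$ and $\lambda=\log(\kappa_n/\delta_n)$. Then $\lambda\to\infty$ and $\lambda=O(N)$. By Lemma 2(d),

$$t^*:=nv\,r_n(\delta_n)=N\Psi(\lambda/N)\asymp\sqrt{N\lambda}.$$

*Upper bound.* For large $n$, $\kappa(\mathbf H)\le\kappa_n$ on $\mathcal H_n$. So $L\le(1+o(1))\lambda$ in Theorem 1. Since $\sqrt N=o(t^*)$, the first inequality follows from (3) and Lemma 2(a).

*Reduction of the lower bound to case (i).* The two cases coincide when $d=1$. For $d\ge2$, the family in (ii) contains the family in (i) with

$$a_1=\dots=a_{d-1}=\frac1{\log(1/v)},\qquad a_d=v\log^{d-1}(1/v).$$

For this spectrum, $\log(\chi/(Mv))\sim d\log(1/v)$. By Lemma 2(a), the two values of $r_n(\delta_n)$ are asymptotically equal. So it suffices to treat case (i).

*One window.* Fix $0<\varepsilon<1/3$ and put $s=(1-\varepsilon)\lambda/N$. Take $\theta$ from Lemma 2(c), changing the sign of $K$ if necessary. Then $\theta=O(1)$ and $N\theta^2=O(\lambda)$. All estimates below are uniform over the two signs and over $\mathcal P_n$.

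For $g\in\mathcal P_n$, put $\beta=P(e^{\theta K_g}-1)=O(\theta v)$. Since $v\to0$ and the deficit of $g$ tends to zero,

$$\log\mathbb Ee^{\theta Z(K_g)}=n\log(1+\beta)-n\theta PK_g=nP\phi(\theta K_g)+O(n\beta^2)=N\Lambda(\theta)+o(\lambda).$$

Tilt the law of each $X_i$ by the factor $e^{\theta K_g}/(1+\beta)$. Under the tilted law, $Z(K_g)$ has variance $O(N)$ and mean

$$\frac{nP\big(K_g(e^{\theta K_g}-1)\big)-n\beta PK_g}{1+\beta}=N\Lambda'(\theta)+o(N\theta).$$

By Chebyshev's inequality, there is a deterministic $w_n=o(\sqrt{N\lambda})$ such that $|Z(K_g)-N\Lambda'(\theta)|\le w_n$ with tilted probability at least $1/2$. Note that $\theta w_n=o(\lambda)$.

Let $t=N\Lambda'(\theta)-w_n$ and $E_g=\{Z(K_g)\ge t\}$. Undoing the tilt bounds $\mathbb P(E_g)$ from below, and Markov's inequality bounds it from above. Since $\theta\Lambda'(\theta)-\Lambda(\theta)=s$, the two bounds give

$$\mathbb P(E_g)=e^{-Ns+o(\lambda)}.$$

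Also $t=N\Psi(s)-w_n\ge(1-\varepsilon-o(1))t^*$, by Lemma 2(a).

*Two windows.* We have $\phi(y+z)=\phi(y)+\phi(z)+(e^y-1)(e^z-1)$. For $g\ne g'$, the moment bound of Lemma 3 applied to $K_g+K_{g'}$ gives

$$\mathbb P(E_g\cap E_{g'})\le\exp\Big(-2\theta t+2N\Lambda(\theta)+C\theta^2nM\int|K_gK_{g'}|\Big)=e^{-2Ns+o(\lambda)},$$

because the overlaps tend to zero.

Let $W=\max_{g\in\mathcal P_n}|Z(K_g)|$, so that $W\le nvD_n$. By the second moment inequality,

$$\mathbb P(W\ge t)\ge\frac{\big(\sum_g\mathbb P(E_g)\big)^2}{\sum_{g,g'}\mathbb P(E_g\cap E_{g'})}\ge e^{-o(\lambda)}\min\{1,|\mathcal P_n|e^{-Ns}\}\ge e^{-o(\lambda)}\min\{1,\delta_ne^{\varepsilon\lambda}\}. \tag{11}$$

*Conclusion.* Along the indices with $\delta_n\le e^{-\varepsilon\lambda}$, (11) gives $\mathbb P(W\ge t)>\delta_n$ for large $n$.

Along the other indices, (11) gives $\mathbb P(W\ge t)\ge e^{-o(\lambda)}$. We strengthen this with Talagrand's inequality, in the form of Massart (2000, Theorem 4). If $W=\max_\psi|Z(\psi)|$ over a finite class with $|\psi|\le b$ and $nP\psi^2\le\Sigma^2$, then for all $z>0$,

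$$\mathbb P\big(|W-\mathbb EW|\ge\varepsilon\,\mathbb EW+C_\varepsilon(\Sigma\sqrt z+bz)\big)\le2e^{-z},$$

where $C_\varepsilon$ depends only on $\varepsilon$.

In our case $\Sigma^2=O(N)$. Choose $z\to\infty$ with $z=o(\lambda)$ and $2e^{-z}<\mathbb P(W\ge t)$. Then $\Sigma\sqrt z+bz=o(t^*)$. The upper tail bound forces $(1+\varepsilon)\mathbb EW\ge t-o(t^*)$. The lower tail bound then shows that, with probability tending to one,

$$W\ge\Big(\frac{(1-\varepsilon)^2}{1+\varepsilon}-o(1)\Big)t^*>(1-3\varepsilon)t^* . \tag{12}$$

Since $\delta_n\le1/2$, both cases give $\mathbb P\big(D_n>(1-3\varepsilon)r_n(\delta_n)\big)>\delta_n$ for large $n$. Replacing $\varepsilon$ by $\varepsilon/3$ proves the second inequality.

Finally, take $\delta_n=\delta$ constant. Then $r_n(\delta)\sim r_n(1)$, and (12) applies along all large $n$. The upper bound holds with probability $1-\delta$, and $\delta$ is arbitrary. Hence $D_n/r_n(1)\to1$ in probability. □

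## 7. Sup-norm Bounds for KDE

Our first corollary is the limit announced in the introduction. It holds uniformly over a range of volumes.

**Corollary 1.** [The factor $\sqrt d$] *Let $v_n\le v_n'$, with $v_n'\to0$ and $nv_n/\log n\to\infty$. Then, in probability,*

$$\sup_{\mathbf H:\ v_n\le v\le v_n'}\sqrt{\frac{nv}{2\log(1/v)}}\ \sup_x|\widehat f_{\mathbf H}(x)-f_{\mathbf H}(x)|\ \longrightarrow\ \sqrt{dM}\,\|K\|_2 .$$

*If $\mathbf H$ is restricted to scalar matrices, the limit is $\sqrt M\,\|K\|_2$.*

*Proof.* Fix $\delta$. Uniformly over the range, $L\le(d+o(1))\log(1/v)$ and $L/(nv)\to0$. So (4) gives the upper bound. The lower bound follows from Theorem 2(ii) at $v=v_n$, together with Lemma 2(d). For scalar matrices, use $\kappa=1/(Mv)$ and Theorem 2(i). □

Next we return to the form of Jiang's theorem. As in that paper, let

$$\check u_x(r)=f(x)-\inf_{|y-x|\le r}f(y),\qquad\hat u_x(r)=\sup_{|y-x|\le r}f(y)-f(x).$$

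**Corollary 2.** [The best constant] *Suppose that $K\ge0$, and put*

$$C^*=M\,\Psi\Big(\frac{d+1}M\Big)\ \le\ \|K\|_2\sqrt{2(d+1)M}+\frac{(d+1)b}3 .$$

*(a) Let $C'>C^*$ and $n\ge n_0(d,K,M,C')$. With probability at least $1-1/n$, for all $x$ and all $\mathbf H$ with $v>\log n/n$,*

$$|\widehat f_{\mathbf H}(x)-f_{\mathbf H}(x)|\le C'\sqrt{\frac{\log n}{nv}} . \tag{13}$$

*On the same event, for every $\epsilon>0$,*

$$\widehat f_{\mathbf H}(x)>f(x)-\epsilon-C'\sqrt{\frac{\log n}{nv}}\quad\text{if }\int K(u)\,\check u_x(a_1|u|)\,du<\epsilon,$$

$$\widehat f_{\mathbf H}(x)<f(x)+\epsilon+C'\sqrt{\frac{\log n}{nv}}\quad\text{if }\int K(u)\,\hat u_x(a_1|u|)\,du<\epsilon .$$

*(b) Let $C'<C^*$. For every density with $\|f\|_\infty=M$ and all large $n$, the probability that (13) holds for all such $x$ and $\mathbf H$ is less than $1-1/n$.*

*Proof.* (a) For large $n$ we have $nMv\ge1$ and $\kappa\le n^d$. With $\delta=1/n$, this gives $L\le(1+o(1))(d+1)\log n$. Put $y=nv/\log n>1$. By (3) and Lemma 2(a), the left side of (13) is at most

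$$(1+o(1))\,M\Psi\Big(\frac{d+1}{yM}\Big)+\sqrt{\frac M{y\log n}}\ \le\ \frac{C^*+o(1)}{\sqrt y},$$

where the $o(1)$ terms depend only on $n,d,K,M$. The last two claims follow from

$$f_{\mathbf H}(x)-f(x)=\int K(u)\big(f(x-\mathbf H^{1/2}u)-f(x)\big)\,du$$

and $|\mathbf H^{1/2}u|\le a_1|u|$.

(b) Apply Theorem 2(ii) with $v=(1+\log n)/n$ and $\delta_n=1/n$. Then $r_n(\delta_n)\to C^*$, while $\log n/(nv)\to1$. □

**Remark 6.** The same proof shows that the best constant for scalar bandwidths is $M\Psi(2/M)$.

**Remark 7.** Jiang writes $\mathbf H=h^2\mathbf H_0$ with $\det\mathbf H_0=1$. He states the bias conditions with radius $h|u|/\sqrt{\sigma_d}$, where $\sigma_d$ is the least eigenvalue of $\mathbf H_0$. This equals our radius $a_1|u|$ when $d\le2$ or $\mathbf H$ is scalar, and his conditions imply ours whenever his radius is the larger.

In the remaining cases his radius need not control the bias. For example, take $d=3$ and $\mathbf H=\mathrm{diag}(1,h^3,h^3)$. His radius is then $\sqrt h\,|u|\to0$, although the smoothing in the first coordinate does not shrink. This is why Corollary 2 is stated with $a_1|u|$.
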